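# Sharp Minimax Bounds for the Metric Median on the Plane, on the Sphere and under the Maximum Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** The metric median of Liu, Wang, Zhu and Zhang (2022) is the innermost of their global metric quantiles. We determine how accurately it can be estimated near a smooth positive density with polynomially bounded tails, assuming a unique nondegenerate median and an explicit asymmetry condition. Risks are taken over Hölder neighborhoods of order $\beta$ on which the curvature of the criterion is stable. On the Euclidean plane and the two-dimensional sphere, the local minimax rate is $\sqrt{\log n/n}$ for every $\beta\ge0$, and the efficient covariance is $\Sigma/(1+\beta)$ for an explicit $\Sigma$. The empirical metric median has limiting covariance $\Sigma$. It is therefore optimal over continuous densities, and can be improved by exactly the factor $1+\beta$ over smoother ones. On $\mathbb R^p$ with the maximum metric, for every $p\ge1$ and $\beta\ge1$, the local minimax rate is only $n^{-\beta/(2\beta+1)}$. For $p\geq2$ this occurs even near weakly correlated normal distributions. On the line, the empirical metric median has a cube-root limit, so the root-$n$ consistency asserted for global metric quantiles fails at level zero.

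*Keywords:* Metric space, Global metric quantile, Metric median, Local asymptotic minimax bound, Cube-root asymptotics

## 1 Introduction

Directions, shapes and other data objects often come with a distance and little else. A basic task is to locate the center of such data, and a basic theoretical question is how accurately this can be done.

Several centers have been built from comparisons of distances, including those of the metric halfspace depth (Dai and Lopez-Pintado, 2023) and the metric lens depth (Geenens et al., 2023). Liu et al. (2022) order the points $u$ of a metric space by $J(u)={\rm P}\{d(X,X')\le d(X,u)\}$, where $X$ and $X'$ are independent observations. The level sets of $J$ are their global metric quantiles, and its minimizer is the *metric median*. They estimate it by the *empirical metric median* (EMM). Their Proposition 8 asserts that every empirical global quantile, including the EMM, has the correct level up to $O_{\rm P}(n^{-1/2})$.

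The closest later work is that of Lyu and Zhou (2026), who construct confidence sets for the observation with the smallest value of $J$. For asymmetric laws on the line, they identify a jump in the influence function and the Brownian increments that it causes. Their set has $O_{\rm P}\{n^{2/3}(\log n)^{1/3}\}$ elements in that case, at most polylogarithmically many in the plane, and asymptotically one in higher Euclidean dimensions. Their lower bound, of order $\sqrt n$, comes from a location family on the line and corresponds to an estimation error of order $n^{-1/2}$. It leaves open whether a better procedure could attain the parametric rate.

We show that none can on the plane, on the sphere or under the maximum metric, and we find what is attainable. The results concern a smooth positive density with a unique nondegenerate median, under an asymmetry condition, and the neighborhoods of Hölder order $\beta$ defined in Section 2.

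On the plane and the sphere we obtain the exact local asymptotic minimax risk. Smoothness leaves the rate $\sqrt{\log n/n}$ unchanged and divides the covariance by $1+\beta$. The EMM attains the bound for $\beta=0$, and a locally smoothed version attains it for $\beta>0$. An estimator with the efficient limit law throughout one class loses even the rate over every rougher class.

Under the maximum metric, and for $\beta\geq1$, the minimax rate in every dimension is that of estimating a univariate density at a point. We also raise the lower bound for confidence sets, when coverage is required over a Hölder neighborhood. It becomes $n^{2/3}$ for Lipschitz densities on the line, and $\log n$ on the plane and the sphere.

Root-$n$ theory for medians defined by $U$-processes goes back to Arcones et al. (1994). The rate $\sqrt{\log n/n}$, with a constant depending on smoothness, is known from Wicksell's problem (Groeneboom and Jongbloed, 1995; Golubev and Levit, 1998). From that literature we borrow the idea of perturbing the density along a truncated influence function of infinite variance. Our cube-root argument follows Kim and Pollard (1990).

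Section 2 fixes the setting. Section 3 treats the plane and the sphere, and Section 4 the maximum metric. Section 5 concerns confidence sets, Section 6 gives examples, and Section 7 discusses what remains open. The proofs are in the Appendices.

## 2 Preliminaries

### 2.1 Metric median and its empirical version

Let $X_1,\dots,X_n$ be independent with density $f$ on $(\mathcal M,d)$. Put $\kappa_u(x,y)=I\{d(x,y)\le d(x,u)\}$ and
$$J_f(u)={\rm E}\,\kappa_u(X_1,X_2),\qquad J_n(u)=\frac1{n^2}\sum_{i,j=1}^n\kappa_u(X_i,X_j).$$
The metric median $\theta_f$ minimizes $J_f$ over $\mathcal M$. The EMM $\hat\theta_n$ is any minimizer of $J_n$ over $\{X_1,\dots,X_n\}$. We consider two cases.

- **Case (E).** $\mathcal M$ is the Euclidean plane or the unit sphere $\mathcal S^2$, and $p=2$. On the sphere $d$ is the chordal distance, which gives the same $\kappa_u$ as the geodesic distance.
- **Case (M).** $\mathcal M=\mathbb R^p$, $p\ge1$, with $d(x,y)=\max_i|x_i-y_i|$. This includes the real line.

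### 2.2 Hölder neighborhoods

Fix $\gamma>0$ and $\beta\geq0$. On $\mathbb R^p$ let
$$\|g\|_{(\beta)}=\sup_x\,(1+|x|)^{p+\gamma}\,\|g\|_{C^\beta(B(x,1))}.$$
Here $C^0$ denotes continuous functions with the supremum norm. For $\beta>0$, the $C^\beta$ norm controls the derivatives up to order $k=\lceil\beta\rceil-1$ and the $(\beta-k)$-Hölder constants of those of order $k$. On the sphere, $\|\cdot\|_{(\beta)}$ is the unweighted Hölder norm. We work near a density $f_0$ with the following properties.

**Assumption 1.** $f_0$ is positive and continuously differentiable, and $\|f_0\|_{(\max(\beta,1))}<\infty$.

By Lemma 1 in Appendix A, $J_{f_0}$ is then twice continuously differentiable.

**Assumption 2.** $J_{f_0}$ has a unique minimizer $\theta_0$, and its Hessian $H$ at $\theta_0$ is positive definite.

We use coordinates with origin $\theta_0$ and Euclidean norm $|\cdot|$. On the sphere these are given by orthogonal projection onto the tangent plane at $\theta_0$. Let $U$ be a closed coordinate ball about $0$, of radius at most $1/2$, on which $\nabla^2J_{f_0}\succeq H/2$.

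**Definition 1.** $\mathcal F_\beta(\delta)$ is the set of densities $f$ such that $J_f$ is twice continuously differentiable on $U$ and
$$\|f-f_0\|_{(\beta)}\le\delta,\qquad \sup_U|\nabla^2J_f-\nabla^2J_{f_0}|\le\delta .$$
A sequence $(f_n)$ is *$\beta$-admissible* if $f_n\in\mathcal F_\beta(\delta_n)$ for all large $n$, where $\delta_n\to0$.

We always take $\delta\le\delta_0$, with $\delta_0$ from Lemma 3, so every member has a unique nondegenerate median. Our lower bounds thus do not come from flat or competing minima. For $\beta>1$, Lemma 1 shows that the Hessian condition follows from the Hölder condition, up to a constant factor.

## 3 The plane and the sphere

### 3.1 Lower bound

An observation $y$ near $u$ is preferred to $u$ by the points on one side of their bisector. As $u$ moves, the bisector turns at a speed of order $1/d(y,u)$. Unless the masses gained and lost cancel, the influence of $y$ has the same order. In two dimensions this just fails to be square integrable.

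To quantify the cancellation, let $w$ be the density, with respect to arc length on the unit circle, of the direction of $X\sim f_0$ seen from $\theta_0$. On the plane and the sphere, respectively,
$$w(v)=\int_0^\infty t\,f_0(\theta_0+tv)\,dt,\qquad w(v)=\int_0^\pi \sin t\;f_0(\theta_0\cos t+v\sin t)\,dt .$$
Define
$$\Gamma=f_0(\theta_0)\int_{|v|=1}\{w(v)-w(-v)\}^2\,vv^\top dv,\qquad \Sigma=\tfrac12H^{-1}\Gamma H^{-1},\qquad r_n=\sqrt{\frac{\log n}n}.$$

**Assumption 3.** $f_0$ is not angularly symmetric about $\theta_0$, that is, $w(v)\ne w(-v)$ for some $v$.

Since $w$ is continuous, this makes $\Gamma$ positive definite. Let $Z\sim\mathcal N(0,\Sigma)$. Let $\ell\ge0$ be a bounded continuous loss whose sublevel sets are convex and symmetric about $0$. Proposition 1 bounds the risk of all estimators $T_n$. Its proof is in Appendix B.1.

**Proposition 1.** *In Case (E), let $\beta\ge0$ and let Assumptions 1–3 hold. For every $\delta\in(0,\delta_0]$,*
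$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{f\in\mathcal F_\beta(\delta)}{\rm E}_f\,\ell\Big(\frac{T_n-\theta_f}{r_n}\Big)\ \ge\ {\rm E}\,\ell\Big(\frac Z{\sqrt{1+\beta}}\Big).$$

### 3.2 Efficient estimation

To attain the bound, it suffices to smooth the empirical measure on one small ball.

**Definition 2.** Put $\hat\theta_{n,0}=\hat\theta_n$. For $\beta>0$, set aside $\lfloor n/\log n\rfloor$ observations and let $\tilde\theta$ be their EMM. Let $D$ be the ball about $\tilde\theta$ of radius $h=n^{-1/(2+2\beta)}$.

For a function $\phi$, let $\Pi\phi$ equal $\phi$ outside $D$. On $D$, let it equal the $L^2(D)$ projection of $\phi$ onto polynomials of degree at most $\beta$, using tangent coordinates at $\tilde\theta$ on the sphere. Label the remaining observations $X_1,\dots,X_N$. The *smoothed metric median* $\hat\theta_{n,\beta}$ minimizes
$$\hat J(u)=\frac1{N^2}\sum_{i,j=1}^N\{\Pi\kappa_u(X_i,\cdot)\}(X_j)\quad\text{over }u\in\{X_1,\dots,X_N\}.$$

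Proposition 2, proved in Appendix B.2, shows that the constant in Proposition 1 is exact.

**Proposition 2.** *In Case (E), let $\beta\ge0$ and let Assumptions 1–3 hold. Along every $\beta$-admissible sequence,*
$$r_n^{-1}(\hat\theta_{n,\beta}-\theta_{f_n})\Rightarrow\mathcal N\big(0,\Sigma/(1+\beta)\big).$$
*Consequently,*
$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{f\in\mathcal F_\beta(\delta)}{\rm E}_f\,\ell\Big(\frac{\hat\theta_{n,\beta}-\theta_f}{r_n}\Big)={\rm E}\,\ell\Big(\frac Z{\sqrt{1+\beta}}\Big).$$

Every $\beta$-admissible sequence is $0$-admissible. The EMM thus has asymptotic efficiency exactly $1/(1+\beta)$ over the class of order $\beta$.

### 3.3 The price of unknown smoothness

As in other problems of functional estimation (Brown and Low, 1996), the gain has a cost when the smoothness is overstated. The proof is in Appendix B.3.

**Proposition 3.** *In Case (E), let $0\le\alpha<\beta$ and let Assumptions 1–3 hold. Suppose that $r_n^{-1}(T_n-\theta_{f_n})\Rightarrow\mathcal N(0,\Sigma/(1+\beta))$ along every $\beta$-admissible sequence. Then $r_n^{-1}|T_n-\theta_{f_n}|\to\infty$ in probability along some $\alpha$-admissible sequence.*

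## 4 The maximum metric

### 4.1 Minimax rate

In Case (M), two points that share a coordinate have a bisector of positive volume. Its two parts switch their preference as one point passes the other. The relevant asymmetry is that these parts have different masses. Write $X^{(i)}$ for the $i$th coordinate of $X\sim f_0$, and recall that $\theta_0=0$.

**Assumption 4.** For some $i$ and some $y$ with $y_i=0$,
$${\rm P}\{d(X,y)=d(X,0)=X^{(i)}\}\ne{\rm P}\{d(X,y)=d(X,0)=-X^{(i)}\}.$$

On the line, this says that the metric median differs from the ordinary median. Proposition 4, proved in Appendix B.4, shows that the loss relative to $n^{-1/2}$ is now polynomial.

**Proposition 4.** *In Case (M), let $p\ge1$, $\beta\ge1$ and $\delta\in(0,\delta_0]$, and let Assumptions 1, 2 and 4 hold. Put $\rho_n=n^{-\beta/(2\beta+1)}$.*

*(i) For some $c>0$,*
$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{f\in\mathcal F_\beta(\delta)}{\rm P}_f(|T_n-\theta_f|\ge c\rho_n)\ge1/4 .$$

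*(ii) Some estimator has error $O_{\rm P}(\rho_n)$ uniformly over $\mathcal F_\beta(\delta)$.*

### 4.2 The empirical metric median on the line

The EMM does not benefit from additional smoothness. Let $F_0$ be the distribution function of $f_0$, and let $W$ be a two-sided Brownian motion. The next result is proved in Appendix B.5.

**Proposition 5.** *On the real line, let Assumptions 1, 2 and 4 hold, and put $\sigma^2=f_0(\theta_0)\{2F_0(\theta_0)-1\}^2$. Under $f_0$,*
$$n^{1/3}(\hat\theta_n-\theta_0)\Rightarrow(2\sigma/H)^{2/3}\operatorname*{arg\,min}_t\{t^2+W(t)\}.$$

**Remark 1.** The population level of $\hat\theta_n$ is the mass of $\{u:J_{f_0}(u)\le J_{f_0}(\hat\theta_n)\}$. On the line this equals $\{2f_0(\theta_0)+o_{\rm P}(1)\}|\hat\theta_n-\theta_0|$, which has exact order $n^{-1/3}$. Hence Proposition 8 of Liu et al. (2022) fails at $\tau=0$. In Case (E) the level is $O_{\rm P}(\log n/n)$, so Section 3 does not conflict with an $O_{\rm P}(n^{-1/2})$ bound on levels.

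## 5 Confidence sets for the most central observation

Let $i_f$ be the first index minimizing $J_f(X_i)$. The constructions behind Propositions 1 and 4 also limit how well this index can be identified. The proof is in Appendix B.6.

**Proposition 6.** *Let $\delta\in(0,\delta_0]$, and let $\hat C_n\subset\{1,\dots,n\}$ be data-dependent sets with*
$$\liminf_{n\to\infty}\inf_{f\in\mathcal F_\beta(\delta)}{\rm P}_f(i_f\in\hat C_n)>0.$$
*Then, for some $c>0$ and all large $n$:*

*(i) ${\rm E}_{f_0}|\hat C_n|\ge c\log n$ in Case (E), for $\beta\ge0$ and under Assumptions 1–3;*

*(ii) ${\rm E}_{f_0}|\hat C_n|\ge c\,n^{(\beta+1)/(2\beta+1)}$ on the line, for $\beta\ge1$ and under Assumptions 1, 2 and 4.*

For $\beta=1$, the order in (ii) is within a factor $(\log n)^{1/3}$ of the size bound that Lyu and Zhou (2026) prove at a fixed density.

## 6 Examples

The assumptions hold for simple distributions, as verified in Appendix B.7.

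**Proposition 7.** *For all sufficiently small $\epsilon>0$ and every $\beta$, Assumptions 1–3 hold for*

*(i) $(1-\epsilon)\mathcal N(0,I_2)+\epsilon\mathcal N(a,I_2)$ on the plane, for any fixed $a\ne0$;*

*(ii) the density $\{1+\epsilon(x_3+x_1^3-3x_1x_2^2)\}/(4\pi)$ on $\mathcal S^2$.*

*Likewise, in Case (M), Assumptions 1, 2 and 4 hold for*

*(iii) the centered normal law on $\mathbb R^p$, $p\ge2$, with unit variances, correlation $\epsilon$ between the first two coordinates, and no other correlations;*

*(iv) the density $\varphi+\epsilon g$ on $\mathbb R$. Here $\varphi$ is standard normal, $g$ is smooth with compact support in $(0,\infty)$, $\int g=0$, and $\int g(x)\{\varphi(2x)+\varphi(x/2)/2\}dx\ne0$.*

## 7 Conclusion and discussion

Each value of $J_f$ can be estimated at the parametric rate, but in the asymmetric settings studied here its minimizer cannot. The loss depends on the geometry of bisectors. Rotating bisectors cost a logarithm in two dimensions, whereas bisectors of positive volume cost a power of $n$ in every dimension.

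The results are asymptotic. The proof of Proposition 2 discards terms of order $\log\log n$ against $\log n$, so the exact constant may emerge slowly. We have not treated general Riemannian surfaces or other norms. It would be interesting to find the rates for the $\ell_q$ planes, $2<q<\infty$, which lie between our two cases.

## Appendix A. Auxiliary results

Constants $c,C$ do not depend on $n$ or on the density within the neighborhood. Unless applied to a function of one point, $\nabla$ denotes differentiation in $u$.

### A.1 Derivatives of the criterion

For integrable $f,g$ put
$$a_g(x,u)=\int\kappa_u(x,y)g(y)\,dy,\qquad b_f(y,u)=\int\kappa_u(x,y)f(x)\,dx,$$
and $J_{f,g}(u)=\int f\,a_g(\cdot,u)=\int g\,b_f(\cdot,u)$. If $f=f_0+g$, then
$$J_f-J_{f_0}=J_{f,g}+J_{g,f_0}=J_{f_0,g}+J_{g,f}.\tag{1}$$

Let $\|g\|_\circ$ be the supremum of the surface integrals of $|g|$ over boundaries of metric balls, with counting measure when $p=1$. Such a boundary meets a ball of radius $s$ in measure at most $Cs^{p-1}$. Hence $\|g\|_\circ\le Cs^{p-1}\sup|g|$ if $g$ is supported in that ball. Summing over dyadic shells gives $\|g\|_\circ\le C\|g\|_{(0)}$.

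**Lemma 1.**

*(i) $|a_g(x,u)-a_g(x,u')|\le C\|g\|_\circ\,d(u,u')$.*

*(ii) In Case (E), for continuously differentiable $g$ and $u\in U$, $|\nabla^2a_g(x,u)|\le C(\sup|g|+\|\nabla g\|_\circ)$.*

*(iii) If $f,g$ are continuously differentiable with finite norms $\|\cdot\|_{(1)}$, then $J_{f,g}$ has two continuous derivatives, bounded by $C\|f\|_{(1)}\|g\|_{(1)}$.*

*Proof.* Part (i) follows by integrating over the boundaries of balls centered at $x$.

For (ii), the area element in polar coordinates about $x$ is $s\,ds\,dt$ on both surfaces, where $s=d(x,\cdot)$. Let $R_{x,t}$ be the rotation about $x$ through the angle $t$, and put $q(x,u)=\frac12\nabla d(x,u)^2$. Then
$$\nabla a_g(x,u)=q(x,u)\int_0^{2\pi}g(R_{x,t}u)\,dt .$$
The derivative of $q$ is bounded, and $|q|$ is at most a constant times the Euclidean radius of the circle $t\mapsto R_{x,t}u$. One more differentiation gives (ii). The same calculation in finitely many charts gives (iii) on the sphere.

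On $\mathbb R^p$, write $J_{f,g}(u)=\iint\kappa_0(x,y)f(u+x)g(u+y)\,dx\,dy$. This yields $\partial_kJ_{f,g}=J_{\partial_kf,g}+J_{f,\partial_kg}$. For continuous $\phi$, $a_\phi(x,\cdot)$ is continuously differentiable near a given $u$ for almost every $x$. Part (i) and dominated convergence now give (iii). ∎

In Case (E), let $e^\perp$ be a unit vector orthogonal to the unit vector $e$. Put
$$m(e)=-\{w(e^\perp)-w(-e^\perp)\}e^\perp,\qquad\Psi(y)=\frac{m(y/|y|)}{|y|}.$$
Then $\Gamma=f_0(0)\int m(e)m(e)^\top de$.

**Lemma 2.** *In Case (E), for $u\in U$ and $y\ne u$, we have $|\nabla b_f(y,u)|\le C\|f\|_{(0)}/d(y,u)$. Moreover,*
$$|y-u|\,|\nabla b_f(y,u)-\Psi(y-u)|\to0\quad\text{as }y,u\to0\text{ and }\|f-f_0\|_{(0)}\to0.$$

*Proof.* The quantity $b_f(y,u)$ is the integral of $f$ over $\{x:d(x,u)^2-d(x,y)^2\ge0\}$. This set is bounded by a line or great circle $L$. The defining function has $u$-gradient $2q(x,u)$, and on $L$ its $x$-gradient has length $2d(y,u)$. Differentiating the moving boundary gives
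$$\nabla b_f(y,u)=\frac1{d(y,u)}\int_Lq(x,u)f(x)\,ds(x).$$
In the plane the integrand is at most $C\|f\|_{(0)}(1+|x|)^{-1-\gamma}$. The integrals of this bound over lines are uniformly bounded and have uniformly small tails. This justifies the formula, by approximation with smooth compactly supported functions, and proves the first claim. On the sphere the integrand is bounded.

By linearity, it suffices to prove the second claim for $f=f_0$. Suppose $y,u\to0$ with $(y-u)/|y-u|\to e$. Then $L$ tends to the geodesic through $0$ in the direction $e^\perp$. At signed arc length $t$ on that geodesic, $q(x,0)$ equals $-te^\perp$ in the plane and $-(\sin t)e^\perp$ on the sphere. The integral therefore tends to $m(e)$, while $d(y,u)/|y-u|\to1$. Compactness of the circle completes the proof. ∎

### A.2 Localization

For a random function $Y$ and $\theta=\theta_f$, write
$${\rm osc}_r(Y)={\rm E}_f\sup_{|u-\theta|\le r}|Y(u)-Y(\theta)|.$$

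**Lemma 3.** *There are $\delta_0,\bar r,c>0$ such that the following hold.*

*(i) Every $f\in\mathcal F_\beta(\delta_0)$ has a unique median, which depends continuously on $f$ in $L^1$. The ball $|u-\theta_f|\le\bar r$ lies in $U$, and $J_f(u)-J_f(\theta_f)\ge c\min\{d(u,\theta_f)^2,1\}$ for all $u$.*

*(ii) Let $f=f_n\in\mathcal F_\beta(\delta_0)$ and $\varepsilon_n\to0$. Suppose that $\sup|\hat J-J_f|=o_{\rm P}(1)$ and*
$${\rm osc}_r(\hat J-J_f)\le Cr^{3/2}\varepsilon_n^{1/2}\qquad(\varepsilon_n\le r\le\bar r).$$
*If $\hat J(\hat u)\le\hat J(\theta_f)+O_{\rm P}(\varepsilon_n^2)$, then $d(\hat u,\theta_f)=O_{\rm P}(\varepsilon_n)$.*

*Proof.* The function $J_{f_0}$ is continuous and has mean $1/2$ under $f_0$. On $\mathbb R^p$ it tends to $1$ at infinity. Its unique minimum is therefore well separated. Also $\sup|J_f-J_{f'}|\le2\|f-f'\|_{L^1}$, and $J_f$ is uniformly strongly convex on $U$ when $\delta_0$ is small. These facts give (i).

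In (ii), $\hat u$ is consistent by (i). On the shell $2^{j-1}\varepsilon_n<|u-\theta_f|\le2^j\varepsilon_n\leq\bar r$, the increment of $J_f$ is at least $c4^j\varepsilon_n^2$. By Markov's inequality, the increment of $\hat J-J_f$ exceeds half of this in absolute value somewhere on the shell with probability at most $C2^{-j/2}$. Sum over $j\ge j_1$ and let $j_1\to\infty$. ∎

### A.3 Empirical process bounds

For a sample of size $N$, let $\mathbb G\phi=N^{-1/2}\sum_i\{\phi(X_i)-{\rm E}\phi(X_i)\}$. We use three standard inequalities. Their constants do not depend on the sampling distribution.

- **(P1)** If $|\phi_u(y)-\phi_{u'}(y)|\le\Lambda(y)|u-u'|$ on the ball of radius $r$ about $\theta$, then ${\rm osc}_r(\mathbb G\phi_u)\le C_pr\|\Lambda\|_{L^2(f)}$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35).
- **(P2)** For a VC class $\mathcal A$ and a fixed $\phi$, ${\rm E}\sup_{A\in\mathcal A}|\mathbb G(\phi I_A)|\le C\|\phi\|_{L^2(f)}$, where $C$ depends only on the VC dimension (van der Vaart and Wellner, 1996, Section 2.6 and Theorem 2.14.1).
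- **(P3)** For a uniformly bounded class of kernels with polynomial uniform $L^2$ covering numbers, the degenerate part of the second-order $U$-process has expected supremum at most $C/N$ (Nolan and Pollard, 1987; Sherman, 1994).

**Lemma 4.** *Let $k_u(x,y)$ be a sum of at most two kernels of the form $\int\lambda(y,z)\kappa_u(x,\zeta(y,z))\,Q(dz)$, where $|\lambda|\le C$, $\zeta$ is measurable and $Q$ is a probability measure. Put $k^{1}_u(x)={\rm E}k_u(x,X_1)$ and $k^2_u(y)={\rm E}k_u(X_1,y)$. Then*
$$\frac1{N^2}\sum_{i,j}k_u(X_i,X_j)={\rm E}k_u(X_1,X_2)+N^{-1/2}\mathbb G(k_u^1+k_u^2)+R(u),$$
*with ${\rm E}\sup_u|R(u)|\le C/N$ and ${\rm E}\sup_u|\mathbb G(k_u^1+k_u^2)|\le C$.*

*Proof.* The sets $\{(x,y):\kappa_u(x,y)=1\}$ form a VC class. In Case (E) they are nonnegativity sets of a finite-dimensional space of functions. In Case (M) they are Boolean combinations of a bounded number of halfspaces. Preimages and sections of these sets are also VC classes.

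For fixed $z$, symmetrize the kernel and apply the Hoeffding decomposition, (P2) and (P3). Including the diagonal changes the average by at most $C/N$. Integration over $z$, and over the variable averaged in $k_u^1$ or $k_u^2$, preserves the bounds by Jensen's inequality. ∎

## Appendix B. Proofs of the main results

### B.1 Proof of Proposition 1

Put $\nu_\beta=1/(2+2\beta)$ and fix $0\le\nu<\nu_\beta$. We perturb $f_0$ at all scales between $n^{-\nu_\beta}$ and $n^{-\nu}$. Choose:

- a smooth $\chi\ge0$, supported in $[1/2,2]$, with $\sum_{j\in\mathbb Z}\chi(2^js)=1$ for $s>0$;
- a smooth probability density $\omega$, compactly supported in the interior of $U\setminus\{0\}$;
- smooth functions $m_n$ converging uniformly to $m$, slowly enough that $\lambda_n=1+\|m_n\|_{C^k}=o(\sqrt{\log n})$ for a fixed integer $k>\beta+1$.

Put $\phi_j(y)=|y|^{-1}m_n(y/|y|)\chi(2^j|y|)$. Let $\Psi_n$ be the sum of those $\phi_j$ that are supported in $U$ and satisfy $n^\nu\le2^j\le n^{\nu_\beta}$. For $z\in\mathbb R^2$ define
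$$G_n=f_0(0)\Big(\Psi_n-\omega\int\Psi_n\Big),\qquad f_{n,z}=f_0+\frac{z^\top G_n}{\sqrt{n\log n}},\qquad\Delta_n=\frac1{\sqrt{n\log n}}\sum_{i=1}^n\frac{G_n(X_i)}{f_0(X_i)}.$$

**Lemma 5.** *Let $\mathcal I=(\nu_\beta-\nu)\Gamma$.*

*(a) The sequence $(f_{n,z})$ is $\beta$-admissible, uniformly for bounded $z$.*

*(b) $\theta_{f_{n,z}}/r_n\to-H^{-1}\mathcal Iz$, uniformly for bounded $z$.*

*(c) $\int(f_{n,z}-f_0)^2/f_0\le C|z|^2/n$. Under $f_0$, $\Delta_n\Rightarrow\mathcal N(0,\mathcal I)$, and the log likelihood ratio of $f_{n,z}$ to $f_0$ is $z^\top\Delta_n-\frac12z^\top\mathcal Iz+o_{\rm P}(1)$.*

*Proof.* Write $f=f_{n,z}=f_0+g$. We have $\int g=0$ and $\|g\|_{L^1}\le C(n\log n)^{-1/2}=o(r_n)$.

(a) Since $\phi_j(y)=2^j\phi_0(2^jy)$, we have $\|\phi_j\|_{(\beta)}\le C\lambda_n2^{j(1+\beta)}$. Summing gives $\|g\|_{(\beta)}\le C\lambda_n/\sqrt{\log n}\to0$. In particular, $f$ is eventually a density.

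By Lemma 1(ii), $|\nabla^2a_{\phi_j}|\le C\lambda_n2^j$ and $|\nabla^2a_{f_0}|\le C$. The first identity in (1) therefore gives
$$\sup_U|\nabla^2J_f-\nabla^2J_{f_0}|\le\frac{C\lambda_nn^{\nu_\beta}}{\sqrt{n\log n}}+C\|g\|_{L^1}\to0 .$$

(b) The partition of unity satisfies $\int\chi(s)\,ds/s=\log2$. By Lemma 2, the matrices $f_0(0)\int\nabla b_{f_0}(y,0)\phi_j(y)^\top dy$ are bounded and tend to $\Gamma\log2$ as $j,n\to\infty$. There are $(\nu_\beta-\nu)\log_2n+O(1)$ of them, and the term containing $\omega$ contributes $O(1)$. Hence
$$\nabla J_{f_0,g}(0)=r_n\{\mathcal Iz+o(1)\}.$$
By Lemma 1(i), $|\nabla J_{g,f}|\le C\|g\|_{L^1}=o(r_n)$. The second identity in (1) shows that $\nabla J_f(0)$ has the same expansion. Finally, (a) and Lemma 3(i) give $0=\nabla J_f(\theta_f)=\nabla J_f(0)+\{H+o(1)\}\theta_f$.

(c) Apart from a bounded number of dyadic annuli, $\Psi_n$ equals $|y|^{-1}m_n(y/|y|)$ on its support. Polar integration gives $(\log n)^{-1}\int G_nG_n^\top/f_0\to\mathcal I$. The summands of $\Delta_n$ are centered and bounded by $Cn^{\nu_\beta}/\sqrt{n\log n}\to0$, so Lindeberg's theorem applies.

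Put $\xi_i=g(X_i)/f_0(X_i)$. The sum $\sum\xi_i^2$ has mean tending to $z^\top\mathcal Iz$ and variance tending to $0$. The expansion $\sum\log(1+\xi_i)=\sum\xi_i-\{\frac12+o(1)\}\sum\xi_i^2$ completes the proof. ∎

We apply the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Under the likelihood expansion in (c), if the rescaled parameter tends to $Az$, it states that every sequence of estimators satisfies
$$\sup_{S\text{ finite}}\ \liminf_n\ \max_{z\in S}\ {\rm E}_{f_{n,z}}\ell\{(T_n-\theta_{f_{n,z}})/r_n\}\ge\int\ell\,d\mathcal N(0,A\mathcal I^{-1}A^\top).$$
Take $\nu=0$ and $A=-H^{-1}\mathcal I$. Then $A\mathcal I^{-1}A^\top=\nu_\beta H^{-1}\Gamma H^{-1}=\Sigma/(1+\beta)$. By (a), each finite subfamily eventually lies in $\mathcal F_\beta(\delta)$. ∎

### B.2 Proof of Proposition 2

Write $f=f_n$, $\theta=\theta_f$ and $h=n^{-\nu_\beta}$. The argument below is applied first to $\beta=0$, with $D=\emptyset$, $\Pi$ the identity and $N=n$.

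For $\beta>0$, that case gives $d(\tilde\theta,\theta)=O_{\rm P}(\log n/\sqrt n)=o_{\rm P}(h)$. We may therefore condition on a pilot value with $d(\tilde\theta,\theta)\le h/2$. All estimates below are uniform over such values.

*Step 1: decomposition.* On $D$, the operator $\Pi$ has a symmetric kernel bounded by $Ch^{-2}$. This follows by scaling and the equivalence of norms on polynomials. Lemma 4 gives
$$\hat J(u)-J_f(u)=J_{f,\Pi f-f}(u)+N^{-1/2}\mathbb G\big\{a_{\Pi f}(\cdot,u)+I_D\Pi b_f(\cdot,u)+I_{D^c}b_f(\cdot,u)\big\}+R(u).\tag{2}$$

The operator $\Pi$ reproduces Taylor polynomials and is bounded in supremum norm. Thus $|\Pi f-f|\le Ch^\beta I_D$ and $\|\Pi f-f\|_\circ\le Ch^{1+\beta}=Cn^{-1/2}$. In particular, $\sup|\hat J-J_f|=o_{\rm P}(1)$.

By Lemma 1(i), the first term of (2) has Lipschitz constant at most $Cn^{-1/2}$, and $a_{\Pi f}(x,\cdot)$ has Lipschitz constant at most $C$. By Lemma 2, for $y\in D$ the function $u\mapsto\{\Pi b_f(\cdot,u)\}(y)$ has Lipschitz constant at most
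$$Ch^{-2}\sup_{u\in U}\int_D\frac{dz}{d(z,u)}\le \frac Ch .$$
Since $D$ has mass at most $Ch^2$, (P1) shows that each of these three terms contributes at most $Cr/\sqrt n$ to ${\rm osc}_r(\hat J-J_f)$.

*Step 2: the singular term.* We claim that, for every Borel set $A$ and $r\leq\bar r$,
$${\rm osc}_r\big(\mathbb G\{I_Ab_f(\cdot,u)\}\big)\le Cr\Big\{\int_A\frac{f(y)\,dy}{r^2+d(y,\theta)^2}\Big\}^{1/2}.\tag{3}$$
On the part of $A$ where $d(y,\theta)>4r$, this follows from Lemma 2 and (P1).

On the remaining part $A'$, write $b_f(y,u)=\int\kappa_u(x,y)f(x)\,dx$. For fixed $x$, the functions $\kappa_u(x,\cdot)$ are indicators of nested balls. Jensen's inequality and (P2) give the bound $C(\int_{A'}f)^{1/2}$, which proves (3).

For $r\ge r_n$, the integral in (3) is at most $C\log n$. Together with Step 1, this gives
$${\rm osc}_r(\hat J-J_f)\le Crr_n\le Cr^{3/2}r_n^{1/2}.\tag{4}$$

*Step 3: local expansion.* Fix $M\ge1$, put $r=Mr_n$, and let
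$$A_n=\{y\in U:h\log n\le|y-\theta|\le1/\log n\}.$$
For large $n$, $A_n\subset D^c$. Every $y\in D^c$ satisfies $r^2+d(y,\theta)^2\ge h^2/4$; when $\beta=0$ this holds because $r\ge h$. The integral in (3) over $D^c\setminus A_n$ is therefore $O(\log\log n)$. This region contributes $o_{\rm P}(r_n^2)$ to the increments of (2).

We have $r=o(h\log n)$. Lemma 2 and the continuity and homogeneity of $\Psi$ then give
$$|\nabla b_f(y,u)-\Psi(y-\theta)|\le\frac{o(1)}{|y-\theta|}\qquad(y\in A_n,\ |u-\theta|\le r).$$
By (P1), replacing the increment of $b_f$ on $A_n$ by $(u-\theta)^\top\Psi(y-\theta)$ costs another $o_{\rm P}(r_n^2)$. Admissibility gives a quadratic expansion of $J_f$. Hence, uniformly for $|v|\le M$,
$$r_n^{-2}\{\hat J(\theta+r_nv)-\hat J(\theta)\}=\tfrac12v^\top Hv+v^\top S_n+o_{\rm P}(1),\qquad S_n=\frac{\mathbb G\{I_{A_n}\Psi(\cdot-\theta)\}}{\sqrt{\log n}}.\tag{5}$$

The summands of $S_n$ tend to zero uniformly, and the mean of $I_{A_n}\Psi(\cdot-\theta)$ is bounded. Polar integration gives
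$${\rm Cov}(S_n)=\frac{\log(1/h)-2\log\log n}{\log n}\,\Gamma+o(1)\to\nu_\beta\Gamma .$$
Thus $S_n\Rightarrow\mathcal N(0,\nu_\beta\Gamma)$.

*Step 4: minimization over the sample.* Since $Nr_n^2\to\infty$, every fixed disc contains a rescaled observation $(X_i-\theta)/r_n$ with probability tending to one. A finite covering shows that some rescaled observation is within $o_{\rm P}(1)$ of the tight vector $v_n=-H^{-1}S_n$.

Compare $\hat\theta_{n,\beta}$ with this observation. By (4), (5) and Lemma 3, $\hat v=(\hat\theta_{n,\beta}-\theta)/r_n$ is tight. Then (5) gives $(\hat v-v_n)^\top H(\hat v-v_n)\le o_{\rm P}(1)$. Therefore $\hat v\Rightarrow\mathcal N(0,\nu_\beta H^{-1}\Gamma H^{-1})$, which is the stated limit.

The assertion about risks follows by choosing nearly worst densities along a subsequence with $\delta\downarrow0$. ∎

### B.3 Proof of Proposition 3

Use Lemma 5 with $\nu=0$, and put $V=H^{-1}\mathcal IH^{-1}=\Sigma/(1+\beta)$. By hypothesis, $T_n/r_n\Rightarrow\mathcal N(-H^{-1}\mathcal Iz,V)$ under $f_{n,z}$.

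Let $(Y,\Delta)$ be a subsequential limit of $(T_n/r_n,\Delta_n)$ under $f_0$. Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) identifies the limit under $f_{n,z}$ as the law of $Y$ reweighted by the limiting likelihood ratio. Hence
$${\rm E}\big\{Y\exp(z^\top\Delta-\tfrac12z^\top\mathcal Iz)\big\}=-H^{-1}\mathcal Iz.$$
Both marginals are normal, so we may differentiate at $z=0$ to get ${\rm E}Y\Delta^\top=-H^{-1}\mathcal I$. Thus $Y+H^{-1}\Delta$ has mean zero and covariance $V-2V+V=0$. It follows that $T_n/r_n=-H^{-1}\Delta_n+o_{\rm P}(1)$ under $f_0$.

Apply Lemma 5 again, with $(\beta,\nu)$ replaced by $(\alpha,\nu_\beta)$, and mark the resulting objects by primes. The supports of $\Psi_n$ and $\Psi_n'$ share only a bounded number of dyadic annuli. Hence ${\rm Cov}(\Delta_n,\Delta_n')=O(1/\log n)$, and by Lindeberg's theorem the two vectors are asymptotically independent.

By the third lemma, $T_n/r_n\Rightarrow\mathcal N(0,V)$ under $f'_{n,z}$ as well. Consequently,
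$$r_n^{-1}(T_n-\theta_{f'_{n,z}})\Rightarrow\mathcal N\big((\nu_\alpha-\nu_\beta)H^{-1}\Gamma z,\ V\big).$$
The matrix $\Gamma$ is invertible. Letting $|z|\to\infty$ sufficiently slowly with $n$ gives the required sequence. ∎

### B.4 Proof of Proposition 4

*The structure of $b_f$.* The inequality $d(x,y)\le d(x,u)$ holds exactly when some pair $(i,s)$, with $s=\pm1$, satisfies
$$s(x_i-u_i)\ge s'(x_k-y_k)\quad\text{for all }k\text{ and }s'=\pm1.$$
The condition with $(k,s')=(i,s)$ is $s(y_i-u_i)\ge0$ and does not involve $x$. Each of the others describes a halfspace in $x$ with a fixed normal and an offset linear in $(y,u)$.

The integrals of $f$ over hyperplanes are uniformly bounded. Therefore, when $y-u$ has no zero coordinate,
$$b_f(y,u)=b^{\,{\rm sign}(y-u)}(y,u),\tag{6}$$
where the $2^p$ functions $b^{\mathbf s}$, $\mathbf s\in\{\pm1\}^p$, are Lipschitz in $(y,u)$ with constant $C$.

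*Part (i).* Take $i=1$ in Assumption 4. For $y=(0,y')$ let
$$T_\pm=\{x:d(x,y)=d(x,0)=\pm x_1\},\qquad \eta(y')=\int_{T_+}f_0-\int_{T_-}f_0.$$
The function $\eta$ is continuous and not identically zero.

If $y'$ has no zero coordinate, the bisector of $y$ and $0$ equals $T_+\cup T_-$ up to finitely many hyperplanes. For small $t>0$, an interior point of $T_+$ is closer to $(t,y')$ than to $0$, and closer to $0$ than to $(-t,y')$. The opposite holds on $T_-$. Hence
$$b_{f_0}((t,y'),0)-b_{f_0}((-t,y'),0)\to\eta(y')\qquad(t\downarrow0).\tag{7}$$

Choose a smooth compactly supported $\omega$ with $\int\omega\eta\ne0$. When $p=1$, omit $\omega$ and read this integral as $\eta$. Choose a smooth compactly supported $\chi$ with $\chi(0)=1$ and $\int\chi=0$. Put
$$h=n^{-1/(2\beta+1)},\qquad g(y)=\epsilon h^\beta\chi(y_1/h)\omega(y'),\qquad f=f_0+g.$$
Then $\|g\|_{(\beta)}\le C\epsilon$. As $\beta\geq1$, Lemma 1(iii) shows that $f\in\mathcal F_\beta(\delta)$ for small fixed $\epsilon$. Also $\int g^2/f_0\le C\epsilon^2/n$. The two sample distributions are therefore within total variation distance $C\epsilon$, which we take to be at most $1/2$.

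With $e_1$ the first coordinate vector, consider $t^{-1}\int g(y)\{b_{f_0}(y,te_1)-b_{f_0}(y,0)\}dy$ as $t\downarrow0$. By (6), the region outside the slab $0<y_1<t$ contributes $O(\|g\|_{L^1})$. By (6) and (7), the contribution of the slab tends to $-\epsilon h^\beta\int\omega\eta$. Using (1) and Lemma 1(i), we obtain
$$\partial_1J_f(0)=-\epsilon h^\beta\int\omega\eta+O(\epsilon h^{\beta+1}).$$
The Hessian of $J_f$ is bounded and $\nabla J_f(\theta_f)=0$, so $|\theta_f|\ge c\epsilon\rho_n$ for large $n$. By Le Cam's two-point argument, any estimator errs by at least $|\theta_f|/2$ with probability at least $1/4$ under one of $f_0$ and $f$.

*Part (ii).* Let $K$ be a bounded kernel on $[-1,1]^p$ with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$. With the same $h$, let $\hat u$ minimize
$$\hat J(u)=\frac1{n^2}\sum_{i,j}\int K(z)\kappa_u(X_i,X_j+hz)\,dz$$
over $\mathbb R^p$, to within $1/n$.

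Put $f_h(y)=\int K(z)f(y-hz)\,dz$. Taylor's formula gives $\|f_h-f\|_{(0)}\le Ch^\beta=C\rho_n$. By Lemma 1(i), the bias $J_{f,f_h-f}$ has Lipschitz constant at most $C\rho_n$. Lemma 4 gives $\sup|\hat J-J_f|=o_{\rm P}(1)$.

The first projection in Lemma 4 is $a_{f_h}$, which is uniformly Lipschitz. The second is $\int K(z)b_f(y+hz,u)\,dz$. For $u,u'$ within $r$ of $\theta=\theta_f$, the sign vectors of $y+hz-u$ and $y+hz-u'$ differ on a set of $z\in[-1,1]^p$ of measure at most $C|u-u'|/h$. They do not differ at all unless $\min_i|y_i-\theta_i|\le r+h$. By (6), the second projection has Lipschitz constant at most
$$C+Ch^{-1}I\{\min_i|y_i-\theta_i|\le r+h\}.$$
The $L^2(f)$ norm of this bound is at most $C\sqrt{r+h}/h$. Since $(nh)^{-1/2}=\rho_n\le h$, (P1) gives, for $\rho_n\le r\le\bar r$,
$${\rm osc}_r(\hat J-J_f)\le Cr\rho_n\sqrt{1+r/h}+C/n\le Cr^{3/2}\rho_n^{1/2}.$$
Lemma 3 now applies to every sequence in $\mathcal F_\beta(\delta)$, which proves the uniform statement. ∎

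### B.5 Proof of Proposition 5

On the line, $b_{f_0}(y,u)$ equals $F_0((y+u)/2)$ for $y<u$ and $1-F_0((y+u)/2)$ for $y>u$. Thus, for $y\neq u$, it is the sum of $\{2F_0(y)-1\}I(y<u)$ and a function that is uniformly Lipschitz in $u$. Almost surely no value occurs twice in the sample, so the exception $y=u$ contributes at most $1/n$.

Lemma 4, (P1) and (P2) give ${\rm osc}_r(J_n-J_{f_0})\le C\sqrt{r/n}$ for $n^{-1/3}\le r\le\bar r$. This verifies the bound in Lemma 3 with $\varepsilon_n=n^{-1/3}$. They also give, locally uniformly in $t$,
$$n^{2/3}\{J_n(n^{-1/3}t)-J_n(0)\}=\tfrac12Ht^2+n^{1/6}\mathbb G\big[(2F_0-1)\{I(\cdot<n^{-1/3}t)-I(\cdot<0)\}\big]+o_{\rm P}(1).$$

The covariances of the empirical term tend to those of $\sigma W$. On compact intervals, its index classes have bounded VC dimension and envelopes that are bounded in $L^2(f_0)$ and uniformly $O(n^{1/6})$. It therefore converges to $\sigma W$ (van der Vaart, 1998, Theorem 19.28).

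The points $n^{1/3}X_i$ become dense in every compact interval. Comparison with the observation nearest to $0$, followed by Lemma 3, shows that $n^{1/3}\hat\theta_n$ is tight. The limit process is continuous and has a unique minimizer (Kim and Pollard, 1990). Hence $n^{1/3}\hat\theta_n\Rightarrow\operatorname{arg\,min}_t\{\frac12Ht^2+\sigma W(t)\}$. Brownian scaling gives the stated form. ∎

### B.6 Proof of Proposition 6

Let the coverage exceed $3c_0>0$ for large $n$. In Case (E), put $\varepsilon_n=r_n$ and take the family $f_{n,z}$, $|z|\le\epsilon$, from Lemma 5. On the line, put $\varepsilon_n=\rho_n$ and take $f_0+tg$, $0\le t\le1$, from Appendix B.4. For small fixed $\epsilon$, all the corresponding sample distributions are within total variation distance $c_0$ of that under $f_0$.

The medians of the family cover a ball of radius $c\varepsilon_n$. On the line this follows from the intermediate value theorem. In Case (E), the map $z\mapsto\theta_{f_{n,z}}/r_n$ is continuous and converges uniformly to an invertible linear map, so it follows from Brouwer's fixed point theorem.

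Near $\theta_f$, the function $J_f-J_f(\theta_f)$ is bounded above and below by multiples of the squared distance. The nearest observation is at distance $O_{\rm P}(n^{-1/p})$. By Lemma 3(i), there is therefore an $M$ such that $d(X_{i_f},\theta_f)\le Mn^{-1/p}$ with ${\rm P}_f$-probability at least $1-c_0$, throughout the family.

It follows that each ball of radius $Mn^{-1/p}$ about one of these medians contains an observation indexed by $\hat C_n$, with ${\rm P}_{f_0}$-probability at least $c_0$. We can choose at least $cn\varepsilon_n^p$ disjoint such balls. Summing the probabilities proves both claims. ∎

### B.7 Proof of Proposition 7

Assumption 1 is immediate in each example. We first verify Assumption 2 for the standard normal law. For independent standard normal $X,X'$, the variables $S=(X+X')/2$ and $Y=X-X'$ are independent.

In the Euclidean plane, $1-J(u)={\rm E}\,k(u-S)$, where $k(z)={\rm P}(|Y/2-z|<|Y|)$. The complementary event says that $Y$ lies in the disc with center $-2z/3$ and radius $4|z|/3$. This disc contains $0$ and dilates with $z$, so $k$ is radial and strictly decreasing. Thus $1-J$ is a mixture of the functions ${\rm P}(|S-u|<s)$. Each decreases strictly in $|u|$ and has a negative definite Hessian at $0$.

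For the maximum metric, condition on $t=|Y^{(1)}|$ and on all other coordinates of $X$ and $X'$. This fixes $s=d(X,X')\ge t$. The conditional probability that $d(X,u)<s$ either vanishes for all $u_1$ or equals
$$\tfrac12{\rm P}(|S^{(1)}-u_1|<s-t/2)+\tfrac12{\rm P}(|S^{(1)}-u_1|<s+t/2).$$
The second alternative has positive probability. Hence $J$ is even in each coordinate, increases strictly in each $|u_i|$, and has a positive diagonal Hessian at $0$.

By Lemma 1(iii), Assumption 2 persists under smooth perturbations that are small in $\|\cdot\|_{(1)}$. This covers (i), (iii) and (iv). It remains to check their asymmetry and to treat (ii).

(i) Under angular symmetry, $e^\top\theta_0$ would be the median of $e^\top X$ for every unit vector $e$. Taking $e\perp a$ gives $\theta_0=\lambda a$ for some $\lambda$. With $\Phi$ the standard normal distribution function, we would have
$$(1-\epsilon)\Phi(\lambda s)+\epsilon\Phi((\lambda-1)s)=\tfrac12\qquad(|s|\le|a|).$$
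The linear term forces $\lambda=\epsilon$, and the cubic term then forces $\epsilon=1/2$.

(ii) Write the density as $f_*+\epsilon g$, with $f_*$ uniform. Bisectors bound hemispheres, so $J_{f_*,g}=0$. Also $a_{f_*}(x,u)=(1-x^\top u)/2$. Hence
$$J_{f_0}(u)=\tfrac12-\epsilon u_3/6+\epsilon^2J_{g,g}(u).$$
For small $\epsilon$ this has a unique nondegenerate minimizer near the north pole. By threefold rotational symmetry, the minimizer is the pole itself. At longitude $t$ we find $w=1/(2\pi)+(3\epsilon/32)\cos3t$, so Assumption 3 holds.

(iii) Central symmetry and uniqueness give $\theta_0=0$. Take $i=1$ and $y=(0,1,0,\dots,0)$. The difference in Assumption 4 is the integral over $T_+$ of $f_0(x)-f_0(-x_1,x_2,\dots,x_p)$. For $x_1>0$, this integrand is odd in $x_2$ and positive for $x_2>0$. Every nonempty $x_2$-section of $T_+$ is an interval $[1-x_1,x_1]$ centered at $1/2$. The integral is therefore positive.

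(iv) The ordinary median is $0$. Since $\partial_ua_f(x,u)={\rm sign}(u-x)\{f(u)+f(2x-u)\}$,
$$J_{f_0}'(0)=-\int{\rm sign}(x)f_0(x)f_0(2x)\,dx=-\epsilon\int g(x)\{\varphi(2x)+\varphi(x/2)/2\}\,dx+O(\epsilon^2)\ne0.$$
The two medians therefore differ. ∎
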